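# A proof of the Lagrangian Hedging regret bound without cone duality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gordon's Lagrangian Hedging algorithms turn a convex potential function into a no-regret learning rule for a compact convex hypothesis set. Existing analyses place the gradient of the potential in the cone generated by the hypotheses, a step which requires the bipolar theorem. We show that the regret bound does not depend on this step. A one-line inequality proves that a gradient which cannot be normalized is zero, and the usual telescoping argument does the rest. This gives an elementary proof of Gordon's main theorem with its original constants, for every norm and exponent, and for randomized play. We also give a short proof of his companion theorem on hedging functions, and correct one of its constants.

**Keywords:** Lagrangian Hedging, regret bounds, potential functions, online convex programming, Blackwell approachability.

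## 1 Introduction

On each trial $t=1,2,\ldots$ a learner plays a hypothesis $\hat y_t$ from a set $\mathcal Y$, sees a cost vector $c_t$, and pays $c_t\cdot\hat y_t$. After $t$ trials, its *regret* against a fixed $y\in\mathcal Y$ is

$$\rho_{t+1}(y)=\sum_{i=1}^t c_i\cdot(\hat y_i-y)$$

The learner wants this quantity to grow sublinearly, however the costs are chosen.

The Lagrangian Hedging (LH) algorithms of Gordon [1, 2] achieve this by playing the normalized gradient of a potential function. When the normalizer is not positive, they play an arbitrary hypothesis. Normalized plays are easy to analyze, because the gradient is orthogonal to the expected update. The difficulty lies in showing that the arbitrary plays do no harm, and Gordon handles them through the duality of convex cones.

We replace that theory with one observation. If the normalizer is not positive, the tangent plane of the potential is nonpositive *everywhere*, and so it is flat. The resulting proof of the main theorem, Theorem 3, is given in full in Appendix A. Apart from the definitions, it uses only Jensen's inequality. Our Theorems 1, 3, and 4 carry the same numbers as their counterparts in [1].

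## 2 Problem definition

We work in the setting of [1]. The hypothesis set $\mathcal Y\subset\mathbb R^d$ is compact and convex, and contains more than one point. There is a vector $u$ with $y\cdot u=1$ on $\mathcal Y$, as can always be arranged by adding a constant coordinate.

The learner may randomize. It computes a point $y_t\in\mathcal Y$, then draws its play $\hat y_t\in\mathcal Y$ with mean $y_t$. The cost may depend on the history and on $y_t$, but not on the current draw:

$$E(\hat y_t\mid \text{history},\,y_t,\,c_t)=y_t \tag{1}$$

Deterministic play is the case $\hat y_t=y_t$. A nonconvex hypothesis set is covered by letting $\mathcal Y$ be its convex hull and drawing $\hat y_t$ from the original set.

## 3 Related work

The closest work is Gordon's own proof [1], which has five parts. His Theorem 1 shows that the gradient lies in the polar of the safe set (defined below), and identifies this polar with the cone generated by $\mathcal Y$. His Lemma 6 deduces an orthogonality condition. His Theorems 5, 7, and 8 then bound the potential, bound the regret, and recompute the constants under a learning rate.

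The shortest later treatment we know is that of D'Orazio and Huang [3]. They present the telescoping argument compactly for deterministic play, but quote the orthogonality condition from Gordon. Written out in full, their proof therefore contains the same duality argument.

A second line of work connects approachability to regret minimization on a cone. It includes the papers of Abernethy, Bartlett, and Hazan [4], Farina, Kroer, and Sandholm [5], Kwon [6, 7], and Grand-Clément, Kwon, and Orabona [8]. These analyses start from an algorithm whose iterates lie in the cone by construction, and in that setting they are short. To apply them to an arbitrary potential satisfying Gordon's assumptions, one passes to its conjugate and shows that the domain of the conjugate lies in the cone. This is again the bipolar step.

Our main contribution is Lemma 2, which removes this step from the regret bound. Like the proof of Gordon's Theorem 1, it bounds a tangent plane on the safe set. Gordon scales safe vectors to learn which cone contains the gradient. We translate an arbitrary vector along $u$ until it is safe, which directly gives the one fact that the bound needs.

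The telescoping argument is not ours. It descends from Blackwell [9] through Hart and Mas-Colell [10] and Cesa-Bianchi and Lugosi [11], and we use it, along with the passage from distance to regret, as Gordon does. We handle learning rates by rescaling the costs, an equivalence he mentions in [1, Section 5].

Our proof of Theorem 4 adapts two known arguments. One derives smoothness from strong convexity [12, 13]. The other expresses distance to a cone by a linear functional [4, 6]. We prove what we need of both.

## 4 Regret vectors and safe sets

The state of the algorithm is the *regret vector* $s_t$, given by $s_1=0$ and

$$s_{t+1}=s_t+x_t,\qquad x_t=(\hat y_t\cdot c_t)\,u-c_t \tag{2}$$

For every $y$ with $y\cdot u=1$,

$$y\cdot x_t=c_t\cdot(\hat y_t-y) \tag{3}$$

Summing over trials gives $\rho_t(y)=y\cdot s_t$. So no regret is positive when $s_t$ lies in the *safe set*

$$\mathcal S=\{s\mid y\cdot s\le 0\text{ for all }y\in\mathcal Y\}$$

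Subtracting $ru$ from a vector lowers its dot product with every hypothesis by $r$. Since $\mathcal Y$ is bounded, every $z\in\mathbb R^d$ has $z-ru\in\mathcal S$ for some $r\ge0$.

## 5 The Lagrangian Hedging algorithm

A *potential* is a convex function $F:\mathbb R^d\to\mathbb R$ such that

$$F(s)\le0\qquad\forall s\in\mathcal S \tag{4}$$

Let $f(s)$ be a subgradient of $F$ at $s$. The *gradient form* of the LH algorithm chooses

$$y_t=\begin{cases} f(s_t)/(f(s_t)\cdot u)&\text{if }f(s_t)\cdot u>0\\ \text{any point of }\mathcal Y&\text{otherwise}\end{cases} \tag{5}$$

These choices are legal:

**Theorem 1 (Gordon)** *For every potential, rule (5) gives $y_t\in\mathcal Y$.*

Appendix C contains a short proof. The regret calculation does not use it, and rests instead on the following lemma, proved in Appendix A.

**Lemma 2** *For every potential and every $s$, if $f(s)\cdot u\le0$ then $f(s)=0$.*

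## 6 The optimization form

Gordon also builds potentials from a convex *hedging function* $W:\mathbb R^d\to[0,\infty]$. Write $\bar{\mathcal Y}=\{\lambda y\mid y\in\mathcal Y,\ \lambda\ge0\}$ and set

$$F(s)=\sup_{y\in\bar{\mathcal Y}}\,(s\cdot y-W(y)) \tag{6}$$

The *optimization form* of the algorithm follows rule (5), with a maximizer in (6) taking the place of $f(s)$.

## 7 Theoretical results

Fix a norm $\|\cdot\|$ with dual norm $\|\cdot\|_\circ$, and write $\operatorname{dist}(s,\mathcal S)=\inf_{s'\in\mathcal S}\|s-s'\|$. Throughout, $A\ge0$, the constants $B,C,D,M$ are positive, and $1\le p\le2$.

### 7.1 Gradient form

The potential must have bounded curvature and must grow away from the safe set. That is, for all $s$ and $\Delta$,

$$F(s+\Delta)\le F(s)+\Delta\cdot f(s)+C\|\Delta\|^2 \tag{7}$$

$$[F(s)+A]_+\ge B\operatorname{dist}(s,\mathcal S)^p \tag{8}$$

The hypotheses and the updates must be bounded:

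$$\|y\|_\circ\le M\quad\forall y\in\mathcal Y,\qquad\qquad E(\|x_t\|^2\mid s_t)\le D\quad\forall t \tag{9}$$

**Theorem 3 (Gordon)** *Let $F$ be convex, and assume (4), (7), (8), and (9). Then for all $t\ge1$ and $y\in\mathcal Y$, the LH algorithm satisfies*

$$E(\rho_{t+1}(y))\le M\big((tCD+A)/B\big)^{1/p}$$

*If $p=1$, then the LH algorithm with potential $G(s)=F(\eta s)$, where $\eta=\sqrt{A/(tCD)}$, satisfies*

$$E(\rho_{t+1}(y))\le(2M/B)\sqrt{tACD}$$

The proof is in Appendix A.

### 7.2 Optimization form

There are two corresponding conditions on $W$. The first is that, for all $y,y_0\in\bar{\mathcal Y}$ and all $g\in\partial W(y_0)$,

$$W(y)\ge W(y_0)+(y-y_0)\cdot g+\|y-y_0\|_\circ^2/(4C) \tag{10}$$

The second is that, with $1/p+1/q=1$,

$$\operatorname{conv}\min(W-A+I_{\bar{\mathcal Y}},\ I_0)(y)\le B\|y/B\|_\circ^q\qquad\forall y\in\bar{\mathcal Y} \tag{11}$$

Here $I_K$ equals $0$ on $K$ and $\infty$ elsewhere, and $\operatorname{conv}\min$ denotes the largest convex function lying below both arguments. For $r\ge0$, we read $r^\infty$ as $0$ if $r\le1$ and as $\infty$ otherwise.

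**Theorem 4 (Gordon, with a corrected constant)** *Let $W$ be closed, convex, and nonnegative, with $\bar{\mathcal Y}\cap\operatorname{rel\,int}\operatorname{dom}W\neq\emptyset$. Assume (10) and (11). Then the function $F$ in (6) is finite, convex, and differentiable. The supremum is attained exactly at $\nabla F(s)$, so the two forms of the algorithm coincide. Moreover, $F$ satisfies (4), (7), and (8) with constants $A$, $B'$, $C$, and $p$, where*

$$B'=B/(p\,q^{p-1})\quad\text{if }p>1,\qquad\qquad B'=B\quad\text{if }p=1$$

The proof is in Appendix B. Under (9), the optimization form therefore has the regret bounds of Theorem 3, with $B'$ in place of $B$.

The statement in [1] has $B'=B$ for all $p$. Its proof treats $\|\cdot\|_\circ^q$ and $\|\cdot\|^p$ as conjugates, omitting the factors $1/q$ and $1/p$. The first example below shows that the correction is necessary. Theorem 3 is unaffected.

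## 8 Examples

Let $\mathcal Y$ be the probability simplex, so that $\mathcal S$ is the negative orthant, and let $c_t\in[0,1]^d$.

**Regret matching.** Take $W(y)=\|y\|_2^2/2$ and the Euclidean norm. Conditions (10) and (11) hold with $A=0$, $B=2$, $C=1/2$, and $p=q=2$. The potential is

$$F(s)=\|[s]_+\|_2^2/2=\operatorname{dist}(s,\mathcal S)^2/2$$

So (8) fails with the constant $B=2$, and holds with equality for $B'=1/2$. With $M=1$ and $D=d$, Theorem 3 gives regret at most $\sqrt{td}$, in agreement with [1].

**Hedge.** Take $F(s)=\ln\sum_i e^{s_i}-\ln d$ and the max norm. The second derivative of $F$ along $\Delta$ is a variance of the coordinates of $\Delta$, so (7) holds with $C=1/2$. Since $F(s)+\ln d\ge\max_i s_i$, condition (8) holds with $A=\ln d$ and $B=p=1$. With $M=D=1$, the tuned bound is $\sqrt{2t\ln d}$.

## 9 Discussion

We have proved the LH regret bound from a simple alternative: on each trial, the gradient is either zero or a positive multiple of $y_t$. The telescoping part of the known proof was already short, and we have kept it. The saving is in what precedes it. Appendix A never mentions the cone $\bar{\mathcal Y}$, and it uses no separating hyperplane, bipolar theorem, or conjugate function.

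One separating hyperplane remains in Theorem 1, the separate statement that the plays are legal. There it cannot be avoided, since for linear potentials that theorem says that every point of $\{y\mid y\cdot u=1\}$ outside $\mathcal Y$ can be separated from $\mathcal Y$. For Theorem 4, our proof dispenses with the calculus of conjugates, infimal convolution, and the subdifferential sum rule used in [1].

## A Proof of main results—I

PROOF **(of Lemma 2)**: Let $T(z)=F(s)+(z-s)\cdot f(s)$ be the tangent to $F$ at $s$. Given any $z$, choose $r\ge0$ with $z-ru\in\mathcal S$. Then

$$T(z)\ \le\ T(z-ru)\ \le\ F(z-ru)\ \le\ 0$$

The three steps use $f(s)\cdot u\le0$, convexity, and (4). An affine function which is bounded above is constant, so $f(s)=0$. □

PROOF **(of Theorem 3)**: Condition on $s_i$. By Lemma 2 and rule (5), either $f(s_i)=0$ or $f(s_i)$ is a positive multiple of $y_i$. In the second case, $y_i\cdot x_i=c_i\cdot(\hat y_i-y_i)$ by (3), and this has mean zero by (1). So in both cases $E(x_i\cdot f(s_i)\mid s_i)=0$. Conditions (7) and (9) now give¹

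$$E(F(s_{i+1}))\le E(F(s_i))+CD$$

Sum over $i\le t$, starting from $F(s_1)=F(0)\le0$. By Jensen's inequality, the mean $\bar s=E(s_{t+1})$ satisfies $F(\bar s)\le tCD$. For every $s'\in\mathcal S$ we have $y\cdot\bar s\le y\cdot(\bar s-s')\le M\|\bar s-s'\|$. Hence, by (8),

$$E(\rho_{t+1}(y))=y\cdot\bar s\le M\operatorname{dist}(\bar s,\mathcal S)\le M\big((tCD+A)/B\big)^{1/p}$$

This is the first bound.

For the second, let $p=1$ and $\eta>0$. The gradient of $G$ is $\eta f(\eta s)$, and the leading factor cancels in (5). So a run with potential $G$ on the costs $c_i$ is also a run with potential $F$ on the costs $\eta c_i$, whose regret vectors are $\eta s_i$. The first bound, with $\eta^2D$ in place of $D$, gives

$$\eta\,E(\rho_{t+1}(y))\le M(tC\eta^2D+A)/B \tag{12}$$

Substituting $\eta=\sqrt{A/(tCD)}$ finishes the proof.² □

¹ All the expectations are finite. The vector $s_i$ is square integrable by (9), and $F$ lies between an affine function and a quadratic by convexity and (7).

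² This $\eta$ is positive, because $p=1$ forces $A>0$, as Gordon also notes. To see this, play one deterministic trial. The point $y_1$ can be taken independent of $\eta$. Choose $y\in\mathcal Y$ with $y\ne y_1$, and set $c_1=y_1-y$ and $D=\|x_1\|^2$. If $A=0$, then (12) gives $\|y_1-y\|_2^2\le\eta MCD/B$ for every $\eta>0$, which is false.

## B Proof of main results—II

This appendix proves Theorem 4. We use three textbook facts about convexity in $\mathbb R^d$ [14, Theorems 6.1, 23.4, and 11.3]:

- A convex combination of points of a convex set lies in its relative interior if it gives positive weight to a relative interior point.
- A proper convex function has a subgradient at each relative interior point of its domain.
- Two disjoint nonempty convex sets are weakly separated by a nonzero linear functional.

PROOF **(of Theorem 4)**: Fix $s\in\mathbb R^d$ and $w\in\bar{\mathcal Y}\cap\operatorname{rel\,int}\operatorname{dom}W$, and write $V(y)=W(y)-s\cdot y$.

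*The maximizer.* The cone $\bar{\mathcal Y}$ is closed, since $\mathcal Y$ is compact and $y\cdot u=1$ on $\mathcal Y$. The function $V$ is closed and is finite at $w$. By (10) with $y_0=w$, it grows at least quadratically on $\bar{\mathcal Y}$. So it attains its minimum over $\bar{\mathcal Y}$ at some point $a$, and $F(s)=-V(a)$ is finite. As a supremum of affine functions, $F$ is convex. It satisfies (4) because $W\ge0$. Taking $y=a$ in the definition of $F(s+\Delta)$ gives

$$F(s+\Delta)\ge F(s)+\Delta\cdot a \tag{13}$$

*The upper bound.* Let $y\in\bar{\mathcal Y}\cap\operatorname{dom}W$ and $0<\theta<1/2$. The point

$$m=(1-\theta-\theta^2)\,a+\theta y+\theta^2w$$

lies in $\bar{\mathcal Y}\cap\operatorname{rel\,int}\operatorname{dom}W$, so $W$ has a subgradient there. Using this subgradient, apply (10) with $y_0=m$ to each of $a$, $y$, and $w$, and average with the weights above. The linear terms cancel. Dropping two nonnegative squares leaves

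$$(1-\theta-\theta^2)V(a)+\theta V(y)+\theta^2V(w)\ge V(m)+\theta\|y-m\|_\circ^2/(4C)$$

Use $V(m)\ge V(a)$, subtract $V(a)$ from both sides, divide by $\theta$, and let $\theta\downarrow0$. The result is $V(y)\ge V(a)+\|y-a\|_\circ^2/(4C)$. Therefore

$$\begin{aligned}(s+\Delta)\cdot y-W(y)&\le F(s)+\Delta\cdot a+\|\Delta\|\,\|y-a\|_\circ-\|y-a\|_\circ^2/(4C)\\&\le F(s)+\Delta\cdot a+C\|\Delta\|^2\end{aligned}$$

Taking the supremum over $y$ proves (7) with $f(s)=a$. Together with (13), it also shows that $F$ is differentiable at $s$ and that every maximizer $a$ equals $\nabla F(s)$.

*The lower bound.* Let $k=[F(s)+A]_+$. The affine function $y\mapsto s\cdot y-k$ is at most $W-A$ on $\bar{\mathcal Y}$ by (6), and is at most $0$ at the origin. So it lies below the left side of (11), which gives

$$k\ge s\cdot y-B\|y/B\|_\circ^q\qquad\forall y\in\bar{\mathcal Y} \tag{14}$$

We may assume that $\delta=\operatorname{dist}(s,\mathcal S)$ is positive. Separating $\mathcal S$ from the open ball of radius $\delta$ around $s$ gives a vector $z$ with $\|z\|_\circ=1$ and

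$$z\cdot s'\le z\cdot s-\delta\qquad\forall s'\in\mathcal S$$

Setting $s'=0$ shows that $z\cdot s\ge\delta$. Scaling $s'$ shows that $z\cdot s'\le0$ on $\mathcal S$, so the linear function $s'\mapsto z\cdot s'$ is a potential. Applied to this potential, Lemma 2 gives $z\cdot u>0$ and Theorem 1 gives $z/(z\cdot u)\in\mathcal Y$.

We may therefore put $y=Brz$ in (14) for any $r\ge0$, obtaining

$$k\ge B(r\delta-r^q)$$

Choose $r=(\delta/q)^{p-1}$ if $p>1$, and $r=1$ if $p=1$. In both cases $k\ge B'\delta^p$, which is (8). □

## C Additional proofs

PROOF **(of Theorem 1)**: Only the case $f(s_t)\cdot u>0$ needs an argument, and in that case $y_t\cdot u=1$. Suppose $y_t\notin\mathcal Y$. Since $\mathcal Y$ is closed and convex, there are $v$ and $r$ with $y\cdot v\le r<y_t\cdot v$ for all $y\in\mathcal Y$.

The vector $z=v-ru$ then lies in $\mathcal S$, while $y_t\cdot z>0$ and hence $f(s_t)\cdot z>0$. So the tangent $T$ to $F$ at $s_t$ satisfies $T(nz)\to\infty$ as $n\to\infty$. This contradicts $T(nz)\le F(nz)\le0$. □
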